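# Imitation Without Actions: Horizon-Free and Minimax-Optimal Learning from State-Only Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

When demonstrations record the expert's actions, behavior cloning needs a number of trajectories that does not depend on the horizon. Many demonstrations, such as videos, record only states. Existing guarantees for this case pay either polynomial factors in the horizon or an exploration complexity of the environment. We show that neither is necessary. Suppose there are $K$ actions and a finite class $\Theta$ contains the true dynamics and expert. From $N$ state-only demonstrations and $T$ reward-free episodes, our method VOTE (**V**oting **O**ver **T**ransition **E**xplanations) matches the expert's trajectory law to total variation error

$$O\Big(\sqrt{\log|\Theta|/N}+\sqrt{K\log|\Theta|/T}\Big),$$

for every horizon and any number of states. A lower bound shows that this rate is minimax optimal up to a universal constant. We also obtain a horizon-free polynomial bound when the class contains only inverse dynamics models, which predict the action from two consecutive states.

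## 1 Introduction

Imitation learning builds a decision rule from demonstrations, without a reward function. Its applications range from driving (Pomerleau, 1988) to game playing (Baker et al., 2022). A central theoretical question is how its cost grows with the horizon $H$, since an early mistake can lead to states that the expert never visits (Ross and Bagnell, 2010; Rajaraman et al., 2020). When actions are recorded, Foster et al. (2024) showed that maximum likelihood over a realizable policy class has no explicit dependence on $H$.

We study imitation from observation alone, where demonstrations contain no actions. The learner must find out by trial which actions produce the transitions it has seen. A common approach fits an inverse dynamics model and uses it to label the demonstrations (Torabi et al., 2018; Baker et al., 2022). Recent work gives conditions under which latent actions are identifiable (Lachapelle, 2025; Schur, 2026). Our concern is the amount of data needed to reproduce the expert's behavior.

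Finite-sample guarantees are of two kinds. The first trains one time step after another. The FAIL algorithm of Sun et al. (2019), which also has a model-based extension, handles arbitrarily large state spaces in this way, at a cost polynomial in $H$. The second explores optimistically and pays for the complexity of the environment. The bound of Kidambi et al. (2021) depends on an information gain as well as on $H$. Other results cover tabular and linear models (Viel et al., 2025; Moulin et al., 2025). Li et al. (2025) give horizon-free bounds for model-based adversarial imitation in terms of an eluder dimension. For a general finite class, such complexity measures can be comparable to the size of the class, rather than its logarithm.

Kidambi et al. (2021) also show that the number of episodes must grow linearly with the number of actions, already in a one-step problem. These results leave open whether that factor is the entire price of hiding the actions. We prove that it is.

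***Challenges and contributions***. A single exploratory action can ruin the rest of an episode. Exploring at one step per episode limits the damage, but costs a factor of $H$. Averaging the recommendations of candidate models has a similar defect, because a small group of bad candidates perturbs every step.

We address both problems with a voting rule for action distributions. It selects a mixture of the candidates' recommendations that tests each contributing candidate often enough, and that remains such a mixture after any small group is deleted. The rule yields two upper bounds, and we complement the first with a lower bound.

1. With forward models, $O(\log|\Theta|/\varepsilon^2)$ demonstrations and $O(K\log|\Theta|/\varepsilon^2)$ episodes give error $\varepsilon$. We need no coverage, recoverability, Bellman completeness or bounded-dimension condition.
2. Both quantities are minimax optimal, with no logarithmic gap.
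3. With inverse models alone, polynomially many trajectories in $K$, $\log|\Theta|$ and $1/\varepsilon$ suffice, again for every horizon.

***Organization***. Section 2 recalls imitation with recorded actions. Section 3 introduces the state-only problem and the voting rule. Section 4 describes the algorithms, Section 5 states their guarantees, and Section 6 discusses limitations. The Appendix contains the proofs.

## 2 Preliminaries

Consider a Markov decision process with a countable state space, $K\ge2$ actions and horizon $H\ge1$. An episode starts from a state $s_0$ drawn from a fixed unknown distribution. At step $h=1,\dots,H$, the agent chooses $a_h$ and moves to $s_h\sim P_\star(\cdot\mid s_{h-1},a_h)$. A state may include the time and the earlier states, so nonstationary problems are covered. The expert follows a possibly stochastic policy $\pi_\star$.

A policy $p$ induces the state kernel

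$$L^p(\cdot\mid s)=\sum_a p(a\mid s)P_\star(\cdot\mid s,a).$$

The expert's kernel is $Q_\star=L^{\pi_\star}$. We abbreviate $Q(\cdot\mid s)$ to $Q(s)$. Boldface denotes the law of the state path $(s_0,\dots,s_H)$ generated by a kernel, as in $\mathbf L^p$ and $\mathbf Q_\star$. We write $\mathbb P^p$ and $\mathbb E^p$ for the law and expectation of the full state–action path under $p$.

We measure error by the squared Hellinger distance

$$D^2(\mu,\nu)=1-\sum_x\sqrt{\mu(x)\nu(x)}.$$

The function $D$ is a metric, $D^2$ is jointly convex, and $\mathrm{TV}\le\sqrt2\,D$. We write $x\wedge y=\min\{x,y\}$. All constants $c,C$, including those hidden by $O(\cdot)$, are universal.

Suppose that $\pi_\star$ lies in a finite class $\Pi$ and that $N$ demonstrations include actions. With probability $1-\delta$, the maximum likelihood policy then has squared Hellinger error $O(\log(|\Pi|/\delta)/N)$ (Foster et al., 2024). This is our benchmark.

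## 3 Imitation with Unobserved Actions

The learner now receives $N$ independent state paths from $\mathbf Q_\star$. It may also run $T$ episodes, in which it observes states and its own actions. It sees no rewards, cannot query the expert, and cannot reset to a chosen state. Its goal is a policy whose state path law is close to $\mathbf Q_\star$.

We consider two forms of prior knowledge.

**Assumption 3.1 (Forward models).** The learner knows a finite class $\Theta$ of pairs $(P_\theta,\pi_\theta)$ containing $\theta_\star=(P_\star,\pi_\star)$.

Under this assumption, let $\mathcal P$ be the set of distinct transition kernels in $\Theta$, and put

$$Q_\theta(\cdot\mid s)=\sum_a\pi_\theta(a\mid s)P_\theta(\cdot\mid s,a).$$

**Assumption 3.2 (Inverse models).** The learner knows a finite class $\Theta$ of pairs $(g_\theta,\pi_\theta)$, where each $g_\theta(\cdot\mid s,s')$ is an action distribution. The class contains a pair $\theta_\star=(g_\star,\pi_\star)$ such that

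$$g_\star(a\mid s,s')=\frac{P_\star(s'\mid s,a)}{\sum_bP_\star(s'\mid s,b)}$$

whenever the denominator is positive.

Assumption 3.2 is weaker, since a forward model determines an inverse model. It requires no probability model for the next state. Neither assumption requires that the action can be decoded exactly.

To see why voting helps, suppose everything is deterministic and demonstrations are unlimited. At an expert state, all surviving candidates agree on the next state, and each names an action that supposedly reaches it. Play the most popular action. The first departure from the expert's path refutes at least a $1/K$ fraction of the candidates, however late it occurs. This is the halving argument for bandit feedback (see Auer and Long, 1999).

With stochastic policies, no two candidates need make the same recommendation. The following theorem supplies a replacement for the most popular action.

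**Theorem 1 (Voting rule).** *Let $w$ be a probability vector on a finite set $I$, and let $\pi_i$, $i\in I$, be distributions on $K$ actions. There is an action distribution $p$ with the following property. For every $U\subseteq I$ with $w(U)\le1/(2K)$, some probability vector $q^U$ supported on $I\setminus U$ satisfies*

$$p=\sum_iq^U_i\pi_i,\qquad q^U_i\pi_i(a)\le2K\,w_i\,p(a)\quad\text{for all }i,a.\tag{1}$$

We call such a $p$ a *consensus* of $(w,\pi)$. When there are several choices of $p$ or $q^U$, we select one by a fixed rule.

The equality in (1) means that $p$ reproduces the expert's transition if the contributing candidates are right. The inequality means that playing $p$ tests those candidates on the actions they recommend. The freedom to choose $U$ prevents a small group from accumulating influence over a long episode.

## 4 Estimation Procedure

### 4.1 Forward models

***Screening***. Set $\ell=\log(3|\Theta|/\delta)$. Let $\widehat\theta$ maximize the likelihood of the demonstrated transitions under $Q_\theta$, and write $\widehat Q=Q_{\widehat\theta}$. Retain the candidates whose log-likelihood is within $\ell$ of the maximum. Among retained candidates with the same transition kernel, keep only one. Call the resulting set $\Theta_1$.

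***Voting***. Given weights $w$ on $\Theta_1$ and a state $s$, define

$$\Delta_\theta(s)=D^2\big(Q_\theta(s),\widehat Q(s)\big),\qquad m(s)=\min\big\{z:\ w\{\theta:\Delta_\theta(s)\le z\}\ge\tfrac12\big\}.$$

Only the candidates in $G(s)=\{\theta:\Delta_\theta(s)\le m(s)\}$ vote at $s$. This restriction keeps the factor $K$ out of our bound on the number of demonstrations.

***Reweighting***. After each episode, we multiply each weight by the square root of the candidate's likelihood. Such tempered updates and their Hellinger analysis are standard (Zhang, 2006; Agarwal and Zhang, 2022).

**Algorithm 1: VOTE**

1. Compute $\widehat Q$ and $\Theta_1$. Let $w_1$ be uniform on $\Theta_1$.
2. For $t=1,\dots,T$:
   - At each state $s$, form $G(s)$ using $w_t$. Let $p_t(\cdot\mid s)$ be a consensus of the distributions $\pi_\theta(\cdot\mid s)$, with weights $w_t$ conditioned on $G(s)$.
   - Run $p_t$ for one episode and set
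   $$w_{t+1}(\theta)\propto w_t(\theta)\prod_{h=1}^HP_\theta(s_h\mid s_{h-1},a_h)^{1/2}.$$
3. Output the policy $\widehat\pi$ that draws $t$ uniformly at the start of an episode and then follows $p_t$.

### 4.2 Inverse models

Under Assumption 3.2, transition likelihoods are unavailable. We instead eliminate candidates by pairwise tests, in the spirit of Scheffé tournaments (Devroye and Lugosi, 2001).

In each round, let $w$ be uniform on the surviving candidates, and let $p(\cdot\mid s)$ be their consensus at $s$. Using the vectors from Theorem 1, put

$$c_\theta(s,U)=\frac{q^U_\theta(s)}{2Kw(\theta)}\quad\text{if }w(U)\le\frac1{2K},\qquad c_\theta(s,U)=0\quad\text{otherwise}.$$

***Predicted ratios***. For each candidate, define

$$\alpha_\theta(s,s')=\sum_a\pi_\theta(a\mid s)g_\theta(a\mid s,s'),\qquad \beta_\theta(s,s')=\sum_ap(a\mid s)g_\theta(a\mid s,s'),$$

$$f_\theta=\frac{\alpha_\theta-\beta_\theta}{\alpha_\theta+\beta_\theta},\qquad \omega_{\theta,h}=\prod_{j\le h}\frac{\beta_\theta(s_{j-1},s_j)}{\alpha_\theta(s_{j-1},s_j)}.$$

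We set $f_\theta=0$ when its denominator vanishes. In the product, $x/0=\infty$ and $0\cdot\infty=0$. For the true candidate, the unknown normalization cancels. Thus $f_{\theta_\star}=(Q_\star-L^p)/(Q_\star+L^p)$, and $\omega_{\theta_\star,h}$ is the learner-to-expert likelihood ratio of any state prefix that is possible under either law.

***Test statistics***. Fix a challenger $\phi$ among the survivors, and a state–action path. We maintain a set $U_h$ of candidates suspended on this path, starting with $U_0=\varnothing$. At step $h$, put

$$f_h=f_\phi(s_{h-1},s_h),\qquad c_{\theta,h}=c_\theta(s_{h-1},U_{h-1}),\qquad u_{\theta,h}=c_{\theta,h}\frac{\pi_\theta(a_h\mid s_{h-1})}{p(a_h\mid s_{h-1})}.$$

Only actions in the support of $p$ will occur. By (1), both $c_{\theta,h}$ and $u_{\theta,h}$ lie in $[0,1]$. Define

$$
\begin{aligned}
S_{\theta,h}&=\sum_{j\le h}u_{\theta,j}f_j, & W_{\theta,h}&=\sum_{j\le h}(u_{\theta,j}f_j)^2,\\
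A_{\theta,h}&=\sum_{j\le h}(2-S_{\theta,j-1})u_{\theta,j}f_j, & B_{\theta,h}&=\sum_{j\le h}\omega_{\theta,j-1}(2-S_{\theta,j-1})c_{\theta,j}f_j.
\end{aligned}
$$

Obtain $U_h$ from $U_{h-1}$ by adding every $\theta$ such that

$$\max\{|S_{\theta,h}|,W_{\theta,h},|B_{\theta,h}|\}>1\quad\text{or}\quad\omega_{\theta,h}>4.$$

A suspended candidate has coefficient zero afterwards, so its four sums stay fixed. Suspension affects only the statistics and does not change $p$. We omit the index $h$ when $h=H$.

Finally, let $\tau_\theta$ be the first $h$ with $\omega_{\theta,h}>4$, and define the event

$$\mathcal E_{\theta\phi}=\{\tau_\theta\le H,\ \omega_{\phi,\tau_\theta}\le2\}.$$

It depends only on the states.

***Imputed actions***. To evaluate $B_\theta$ on a demonstration, draw each $a_h$ independently with probability proportional to $p(a\mid s_{h-1})g_\theta(a\mid s_{h-1},s_h)$. If these numbers all vanish, draw it from $p(\cdot\mid s_{h-1})$. Write $\widetilde{\mathbb E}_\theta$ for expectation over a demonstration completed in this way.

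**Algorithm 2: VOTE with inverse models** (parameters $\gamma,n$)

1. Form the consensus policy $p$ of the surviving candidates, initially all of $\Theta$.
2. Run $p$ for $n$ episodes and take $n$ fresh demonstrations.
3. For every pair of survivors $(\theta,\phi)$, estimate by sample means
$$\widetilde{\mathbb E}_\theta B_\theta-\mathbb E^pA_\theta\qquad\text{and}\qquad4\mathbf Q_\star(\mathcal E_{\theta\phi})-\mathbf L^p(\mathcal E_{\theta\phi}).\tag{2}$$
Eliminate $\theta$ if either estimate exceeds $\gamma$ for some $\phi$.
4. If at most a $\gamma$ fraction was eliminated, or no candidate remains, output $p$. Otherwise return to step 1.

## 5 Theory

**Theorem 2 (Error bound).** *Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$D^2(\mathbf L^{\widehat\pi},\mathbf Q_\star)\le\frac1T\sum_{t=1}^TD^2(\mathbf L^{p_t},\mathbf Q_\star)\le r_{N,T},$$

*where*

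$$r_{N,T}=C\left(\frac{\log(3|\Theta|/\delta)}N+\frac{K\log(3|\mathcal P|/\delta)}T\right).$$

The bound has no explicit dependence on the horizon or the number of states. As with behavior cloning, these can enter only through the size of the class. The number of actions affects only the episode term, and that term does not depend on the number of candidate expert policies.

The guarantee transfers to every reward determined by the states. For a path reward $R(s_0,\dots,s_H)\in[0,1]$, let $J_R(p)$ be its mean under $p$, and let $\sigma_R^2$ be its variance under the expert.

**Corollary 1 (Value and regret).** *On the event of Theorem 2, simultaneously for all such $R$,*

$$|J_R(\pi_\star)-J_R(\widehat\pi)|\le\frac1T\sum_{t=1}^T|J_R(\pi_\star)-J_R(p_t)|\le3\sigma_R\sqrt{r_{N,T}}+2r_{N,T}.$$

Thus the learner also performs well during training. If the expert always completes a task, the completion indicator has zero variance, and the learner's failure probability is at most $2r_{N,T}$.

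**Theorem 3 (Minimax lower bound).** *Let $K\ge2$, $H,N,T\ge1$ and $d\ge10\log K$. There is a class of forward models with $\log|\Theta|\le d$ such that every learner, for some true pair in $\Theta$, has*

$$\mathrm{TV}(\mathbf L^{\widehat\pi},\mathbf Q_\star)\ge c\min\left\{1,\sqrt{\frac dN}+\sqrt{\frac{Kd}T}\right\}$$

*with probability at least $1/2$.*

Since $\mathrm{TV}\le\sqrt2D$, Theorems 2 and 3 determine the minimax rate over classes of this size. The hard instances use only one transition. Long-horizon imitation from states is therefore no harder, in the minimax sense, than the one-step problem.

**Theorem 4 (Inverse models suffice).** *Suppose Assumption 3.2 holds, $|\Theta|\ge2$, and $\varepsilon,\delta\in(0,1)$. Run Algorithm 2 with*

$$\gamma=\frac{c\,\varepsilon^2}K,\qquad n=\left\lceil\frac C{\gamma^2}\log\frac{|\Theta|}{\gamma\delta}\right\rceil.$$

*With probability at least $1-\delta$, its output satisfies $D(\mathbf L^p,\mathbf Q_\star)\le\varepsilon$. The numbers of demonstrations and episodes are both*

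$$O\left(\frac{K^3}{\varepsilon^6}\log|\Theta|\,\log\frac{K|\Theta|}{\varepsilon\delta}\right).$$

## 6 Discussion

With a realizable class of forward models, state-only demonstrations remove the need for long-range exploration. What remains is a cost linear in the number of actions. Horizon-free learning persists when only inverse models are available.

It is essential that an action influences the future only through the next observed state. Otherwise, consider a password of $H$ actions whose correctness is revealed only in the last observation. There are $K^H$ candidates, so $\log|\Theta|=H\log K$. All produce the same demonstrations, and after $T$ episodes a learner succeeds with average probability at most $(T+1)K^{-H}$.

Our results concern sample complexity for finite, realizable classes. The algorithms enumerate the class, and we do not give an efficient implementation of the voting rule. We also do not claim that the exponents in Theorem 4 are optimal.

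## Appendix A: Auxiliary Results and Proofs

### A.1 Lemmas

The first lemma is a discrete form of the comparison between Hellinger distance and the Hellinger process. See Jacod and Shiryaev (2003) and Jayram (2009) for closely related inequalities. We prove the version that we use.

**Lemma 1.** *Let $\mu$ and $\nu$ be laws of $(x_0,\dots,x_H)$ with a common initial distribution and conditional kernels $\mu_h,\nu_h$. Define*

$$\kappa_h=D^2\big(\mu_h(\cdot\mid x_{<h}),\nu_h(\cdot\mid x_{<h})\big),\qquad b=\mathbb E_\mu\Big[1\wedge\sum_h\kappa_h\Big].$$

*Then*

$$b/10\le D^2(\mu,\nu)\le36\,b.$$

*Moreover, for $Z_h=\prod_{j\le h}\sqrt{\nu_j(x_j\mid x_{<j})/\mu_j(x_j\mid x_{<j})}$ and every $z>0$,*

$$\mu\Big(\max_h|Z_h-1|\ge z\Big)\le2D^2(\mu,\nu)/z^2.\tag{3}$$

*Proof.* Take expectations under $\mu$ and write $D=D(\mu,\nu)$. We have $Z_0=1$ and

$$\mathbb E[Z_h\mid x_{<h}]=(1-\kappa_h)Z_{h-1},\qquad\mathbb E[Z_h^2\mid x_{<h}]\le Z_{h-1}^2.$$

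Therefore

$$D^2=1-\mathbb EZ_H=\mathbb E\sum_hZ_{h-1}\kappa_h.\tag{4}$$

For every stopping time $\tau\le H$, optional stopping gives $\mathbb E(1-Z_\tau)^2\le2-2\mathbb EZ_\tau\le2D^2$. Stopping when $|Z_h-1|$ first reaches $z$ proves (3).

Put $Y=1\wedge\sum_h\kappa_h$. On every path,

$$Y\le\mathbf 1\{\min_hZ_h<1/2\}+2\sum_hZ_{h-1}\kappa_h.$$

By (3) and (4), $b\le8D^2+2D^2$.

For the other direction, let $Z^*=\max_hZ_h$. Let $\zeta$ be the first $h$ with $\kappa_1+\dots+\kappa_h>1$, or $H+1$ if there is none. The terms of (4) with $h<\zeta$ sum to at most $Z^*Y$. The event $\{\zeta=h\}$ is determined by $x_{<h}$, so the remaining terms have expectation

$$\mathbb E\big[(Z_{\zeta-1}-Z_H)\mathbf 1\{\zeta\le H\}\big]\le\mathbb E[Z^*Y].$$

Thus $D^2\le2\mathbb E[Z^*Y]$. By (3),

$$\mathbb E[Z^*Y]\le b+\int_0^\infty\min\{b,2D^2/z^2\}\,dz=b+2\sqrt{2b}\,D.$$

Hence $D^2\le2b+4\sqrt{2b}\,D\le18b+D^2/2$, which gives $D^2\le36b$. ∎

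**Lemma 2.** *For distributions $Q$ and $L$, put $f=(Q-L)/(Q+L)$ and $\chi=\sum(Q-L)^2/(Q+L)$, with $0/0=0$. Then*

$$\mathbb E_Qf=\chi/2,\qquad\mathbb E_Lf=-\chi/2,\qquad\mathbb E_Lf^2\le\chi,\qquad D^2(Q,L)\le\chi/2.$$

*Proof.* The first three claims follow from $\mathbb E_Qf+\mathbb E_Lf=0$, $\mathbb E_Qf-\mathbb E_Lf=\chi$ and $\mathbb E_Qf^2+\mathbb E_Lf^2=\chi$. The last follows by summing $(\sqrt Q-\sqrt L)^2\le(Q-L)^2/(Q+L)$. ∎

### A.2 Proof of Theorem 1

The first step uses a perturbation argument familiar from nonlinear Perron–Frobenius theory (Lemmens and Nussbaum, 2012). The second applies Helly's theorem as in the centerpoint theorem (Rado, 1946).

**Step 1: One deletion.** Fix $J\subseteq I$ with $w(J)\ge1/2$. For an action distribution $p$, define

$$r_i(p)=\min_{a:\pi_i(a)>0}\frac{p(a)}{\pi_i(a)},\qquad F(p)=\sum_{i\in J}w_ir_i(p)\pi_i.$$

Each $r_i$ is continuous and satisfies $r_i(p)\pi_i\le p$. In particular, $r_i(p)\le1$.

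For $\eta>0$, apply Brouwer's theorem to the map sending $p$ to the normalization of $F(p)+\eta\mathbf 1$. It gives a distribution $p$ and a number $0<\lambda\le1+K\eta$ with

$$F(p)+\eta\mathbf 1=\lambda p.$$

Every coordinate of $p$ is positive. Divide coordinate $a$ by $p(a)$ and sum over $a$ to obtain

$$K\lambda\ge\sum_{i\in J}w_i\sum_a\frac{r_i(p)\pi_i(a)}{p(a)}\ge w(J).$$

The last inequality holds because the action attaining $r_i(p)$ contributes one to the inner sum.

Let $\eta\to0$ along a subsequence on which $(p,\lambda)$ converges. The limit satisfies $F(p)=\lambda p$ and $\lambda\ge1/(2K)$. Set $q_i=w_ir_i(p)/\lambda$ on $J$ and $q_i=0$ elsewhere. Then $\sum_iq_i\pi_i=p$, so $q$ sums to one. Also, $q_i\pi_i\le w_ip/\lambda\le2Kw_ip$.

**Step 2: All small deletions.** For $U\subseteq I$, let $\mathcal C_U$ consist of the distributions $\sum_iq_i\pi_i$, where $q$ ranges over probability vectors that vanish on $U$ and satisfy

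$$q_i\pi_i(a)\le2Kw_i\sum_jq_j\pi_j(a)\quad\text{for all }i,a.$$

These constraints are linear in $q$. Thus $\mathcal C_U$ is a convex subset of an affine space of dimension $K-1$.

Take any $K$ sets $U_1,\dots,U_K$, each of weight at most $1/(2K)$. The complement of their union has weight at least $1/2$. Step 1 therefore gives a point in $\mathcal C_{U_1}\cap\dots\cap\mathcal C_{U_K}$.

Helly's theorem states that a finite family of convex sets in dimension $K-1$ has a common point if every $K$ of them do. Hence some $p$ lies in every $\mathcal C_U$ with $w(U)\le1/(2K)$. ∎

### A.3 Proof of Theorem 2

**Step 1: The demonstrations.** Let $\Lambda_\theta$ be the likelihood ratio of $\mathbf Q_\theta$ to $\mathbf Q_\star$ on the $N$ demonstrations. Then

$$\mathbb E\Lambda_\theta\le1,\qquad\mathbb E\sqrt{\Lambda_\theta}\le\exp\{-ND^2(\mathbf Q_\theta,\mathbf Q_\star)\}.$$

By Markov's inequality and a union bound, with probability at least $1-2\delta/3$, every $\theta$ satisfies

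$$\Lambda_\theta\le e^\ell,\qquad\sqrt{\Lambda_\theta}\le\exp\{\ell-ND^2(\mathbf Q_\theta,\mathbf Q_\star)\}.$$

Fix demonstrations for which this holds. The true pair passes the likelihood threshold, so $\Theta_1$ contains a candidate with kernel $P_\star$. Every candidate passing the threshold has $\Lambda_\theta\ge e^{-\ell}$, and hence $D^2(\mathbf Q_\theta,\mathbf Q_\star)\le\xi:=3\ell/(2N)$. In particular,

$$D^2(\widehat{\mathbf Q},\mathbf Q_\star)\le\xi,\qquad D^2(\widehat{\mathbf Q},\mathbf Q_\theta)\le4\xi\quad(\theta\in\Theta_1).\tag{5}$$

**Step 2: The episodes.** Let $\mathbb P_\theta^p$ be the state–action path law of $p$ in model $P_\theta$. Define

$$e_t=\sum_\theta w_t(\theta)D^2(\mathbb P^{p_t}_\theta,\mathbb P^{p_t}).$$

Let $\Phi_t$ be the $w_1$-average of the square-root likelihood ratios of $P_\theta$ to $P_\star$ over the first $t$ episodes. The weight update gives

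$$\mathbb E[\Phi_t\mid\text{earlier episodes}]=(1-e_t)\Phi_{t-1}.$$

Thus $\Phi_t\exp(e_1+\dots+e_t)$ is a nonnegative supermartingale starting at one. The candidate with kernel $P_\star$ ensures $\Phi_T\ge1/|\mathcal P|$. By Markov's inequality, with probability at least $1-\delta/3$,

$$\sum_{t=1}^Te_t\le\log(3|\mathcal P|/\delta).\tag{6}$$

**Step 3: An intermediate kernel.** Fix $t$ and write $w=w_t$, $p=p_t$ and $L=L^p$. Put

$$\iota_\theta(s)=\sum_ap(a\mid s)D^2\big(P_\theta(\cdot\mid s,a),P_\star(\cdot\mid s,a)\big).$$

This is the one-step squared Hellinger distance between $\mathbb P^p_\theta$ and $\mathbb P^p$ at state $s$.

Call $U$ *small* if $w(U)\le1/(4K)$. Since $w(G(s))\ge1/2$, Theorem 1 gives, for every small $U$, a probability vector $q$ on $G(s)\setminus U$ such that

$$p(\cdot\mid s)=\sum_\theta q_\theta\pi_\theta(\cdot\mid s),\qquad q_\theta\pi_\theta(a\mid s)\le4Kw(\theta)p(a\mid s).$$

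Set $\overline Q^U(s)=\sum_\theta q_\theta Q_\theta(s)$. The distributions $L(s)$ and $\overline Q^U(s)$ are mixtures of $P_\star(\cdot\mid s,a)$ and $P_\theta(\cdot\mid s,a)$, respectively, with the same weights $q_\theta\pi_\theta(a\mid s)$.

Among the finitely many distributions $\overline Q^U(s)$, let $\overline Q(s)$ be one closest to $L(s)$. Joint convexity gives

$$D^2\big(L(s),\overline Q(s)\big)\le4K\sum_{\theta\notin U}w(\theta)\iota_\theta(s)\quad\text{for every small }U.\tag{7}$$

Because $\overline Q(s)$ is a mixture over $G(s)$, convexity also gives

$$D^2\big(\overline Q(s),\widehat Q(s)\big)\le m(s).\tag{8}$$

The kernel $\overline Q$ is used only in the analysis.

**Step 4: Distance from the learner to the intermediate law.** We claim that every state path satisfies

$$1\wedge\sum_hD^2\big(L(s_{h-1}),\overline Q(s_{h-1})\big)\le4K\sum_\theta w(\theta)\Big(1\wedge\sum_h\iota_\theta(s_{h-1})\Big).\tag{9}$$

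Take $U=\{\theta:\sum_h\iota_\theta(s_{h-1})>1\}$. If $U$ is not small, the right side exceeds one. If $U$ is small, sum (7) along the path. The dependence of $U$ on the whole path is harmless, because (7) holds for all small sets simultaneously.

Take expectations in (9) under $\mathbf L$. Apply the upper bound of Lemma 1 to $(\mathbf L,\overline{\mathbf Q})$ and its lower bound to each pair $(\mathbb P^p,\mathbb P^p_\theta)$. This yields

$$D^2(\mathbf L,\overline{\mathbf Q})\le36\cdot4K\cdot10\,e_t=1440Ke_t.\tag{10}$$

**Step 5: Distance from the intermediate law to the fitted expert.** Every state path also satisfies

$$1\wedge\sum_hm(s_{h-1})\le4\sum_\theta w(\theta)\Big(1\wedge\sum_h\Delta_\theta(s_{h-1})\Big).\tag{11}$$

Indeed, let $U=\{\theta:\sum_h\Delta_\theta(s_{h-1})>1\}$. If $w(U)\ge1/4$, the right side is at least one. Otherwise, at each state the candidates outside $U$ with $\Delta_\theta(s)\ge m(s)$ have weight at least $1/4$, by the definition of the median. Hence $m(s)\le4\sum_{\theta\notin U}w(\theta)\Delta_\theta(s)$, and summing proves (11).

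Take expectations under $\widehat{\mathbf Q}$. By (5), (8) and both directions of Lemma 1,

$$D^2(\widehat{\mathbf Q},\overline{\mathbf Q})\le36\cdot4\cdot10\cdot4\xi=5760\,\xi.$$

Together with (5), (10) and the triangle inequality, this gives

$$D^2(\mathbf L^{p_t},\mathbf Q_\star)\le3(1440Ke_t+5761\,\xi).$$

Average over $t$ and apply (6). The bound for $\widehat\pi$ follows from convexity. ∎

### A.4 Proof of Corollary 1

We use the variance-sensitive change of measure that also appears in Foster et al. (2024). Let $\mu=\mathbf L^{p_t}$, $\nu=\mathbf Q_\star$ and $\overline R=R-\mathbb E_\nu R$. Then

$$\mathbb E_\mu R-\mathbb E_\nu R=\sum(\sqrt\mu-\sqrt\nu)^2\,\overline R+2\sum(\sqrt\mu-\sqrt\nu)\sqrt\nu\,\overline R.$$

Since $|\overline R|\le1$, Cauchy–Schwarz bounds the absolute value by $2D^2(\mu,\nu)+2\sqrt2\,\sigma_RD(\mu,\nu)$. Average over $t$, then use Jensen's inequality and Theorem 2. ∎

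### A.5 Proof of Theorem 3

We construct one class for each term. Using the class for the larger term proves the theorem. The first construction adapts the paired-action instances for bandits with expert advice (Ito, 2024; Chase et al., 2025). As in Kidambi et al. (2021), we make the expert's outcome distribution uninformative about its action.

Put $M=\lfloor e^d/K\rfloor$. Then $M\ge K^9\ge512$ and $\log M\ge0.8d$. In both constructions, the initial state $x$ is uniform on $\{-1,1\}^M$. The next state is $(x,y)$ with $y\in\{-1,1\}$, and is absorbing.

**Step 1: The episode term.** Let $k=\lfloor K/2\rfloor$, and label $2k$ actions by $(j,b)\in\{1,\dots,k\}\times\{-1,1\}$. Any remaining action produces an unbiased $y$. Set

$$\eta^2=\min\Big\{1,\frac{k\log M}{32T}\Big\}.$$

There are $kM\le e^d$ candidates $\theta=(j,v)$. Under candidate $(j,v)$,

$$\mathbb E[y\mid x,(j',b)]=\eta\,b\,x_v\mathbf 1\{j'=j\},$$

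and the expert plays $(j,x_v)$. Every expert has $\mathbb E[y\mid x]=\eta$, so the law of the demonstrations does not depend on $\theta$.

For the output policy, define

$$z_{j,v}=\mathbb E_x\big[\{\widehat\pi((j,1)\mid x)-\widehat\pi((j,-1)\mid x)\}\,x_v\big].$$

The coordinates $x_v$ are orthonormal, so Bessel's inequality gives $\sum_{j,v}z_{j,v}^2\le1$. At most four candidates can therefore have $z_\theta\ge1/2$. Under $\theta$, the output policy has $\mathbb Ey=\eta z_\theta$. Its total variation error exceeds $\eta/4$ unless $z_\theta\ge1/2$.

Let $\Pr_0$ be a reference experiment with the same demonstrations, in which every action produces an unbiased $y$. Let $n_j$ count the episodes using pair $j$, and put $n_0=\lfloor8T/k\rfloor$. Let $Z_{j,v,t}$ be the product of $1+\eta b_ix_{i,v}y_i$ over episodes $i\le t$ that are among the first $n_0$ uses of pair $j$. Under $\Pr_0$, this is a mean-one martingale with

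$$\mathbb E_0Z_{j,v,t}^2\le(1+\eta^2)^{n_0}\le M^{1/4}.\tag{12}$$

On $\{n_j\le n_0\}$, the variable $Z_\theta=Z_{j,v,T}$ is the likelihood ratio of the entire experiment. Taking complements gives $\Pr_\theta(n_j>n_0)=\mathbb E_0[Z_\theta\mathbf 1\{n_j>n_0\}]$. Consequently,

$$\Pr{}_\theta(z_\theta\ge\tfrac12)\le\mathbb E_0[Z_\theta\mathbf 1\{z_\theta\ge\tfrac12\}]+\mathbb E_0[Z_\theta\mathbf 1\{n_j>n_0\}].\tag{13}$$

By Cauchy–Schwarz and (12), the average of the first term over $\theta$ is at most

$$\sqrt{M^{1/4}\cdot4/(kM)}\le2M^{-3/8}\le1/4.$$

For the second term, put $\overline Z_{j,t}=M^{-1}\sum_vZ_{j,v,t}$. Whichever action is chosen,

$$|\overline Z_{j,t}-\overline Z_{j,t-1}|\le\frac\eta M\Big|\sum_vZ_{j,v,t-1}\,x_{t,v}\Big|.$$

The initial state $x_t$ is independent of earlier episodes. By (12), the right side has second moment at most $\eta^2M^{-3/4}$. Orthogonality of martingale increments yields

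$$\mathbb E_0(\overline Z_{j,T}-1)^2\le T\eta^2M^{-3/4}\le\frac{k\log M}{32M^{3/4}}\le\frac1{64},$$

using $k\le M^{1/4}/2$ and $\log M\le\sqrt M$. Since $\sum_jn_j\le T$, the average of the second term in (13) is at most

$$\frac1k\sum_j\Pr{}_0(n_j>n_0)+\frac18\le\frac T{k(n_0+1)}+\frac18\le\frac14.$$

For some $\theta$, the error therefore exceeds $\eta/4$ with probability at least $1/2$. Here $\eta\ge c\min\{1,\sqrt{Kd/T}\}$.

**Step 2: The demonstration term.** Now use a single known transition model. Two actions $b\in\{-1,1\}$ have $\mathbb E[y\mid x,b]=\eta b$, and the other actions duplicate $b=1$. Take $\eta^2=\min\{1,\log M/(4N)\}$. Candidate $v\in\{1,\dots,M\}$ has an expert that plays $x_v$. Episodes provide no further information about $v$.

Let $z_v=\mathbb E[bx_v]$ under the output policy. Again $\sum_vz_v^2\le1$. The event $\{y=x_v\}$ shows that the error exceeds $\eta/4$ unless $z_v\ge1/2$.

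Relative to demonstrations with unbiased $y$, each likelihood ratio has second moment $(1+\eta^2)^N\le M^{1/4}$. The same Cauchy–Schwarz argument bounds the average of $\Pr_v(z_v\ge1/2)$ by $2M^{-3/8}\le1/4$. Since $\eta\ge c\min\{1,\sqrt{d/N}\}$, the theorem follows. ∎

### A.6 Proof of Theorem 4

**Step 1: Concentration and number of rounds.** Expanding $S_\theta^2$ gives

$$A_\theta=2S_\theta-\tfrac12S_\theta^2+\tfrac12W_\theta.\tag{14}$$

The suspension rule ensures $|S_\theta|\le2$, $W_\theta\le2$ and $|B_\theta|\le13$. Hence $|A_\theta|\le7$.

Every nonfinal round removes more than a $\gamma$ fraction of the candidates. There are therefore at most $2+\gamma^{-1}\log|\Theta|$ rounds, which gives the stated sample bound. Each round uses fresh data. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all estimates in (2), in all rounds, have error at most $\gamma$. Assume this event below.

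**Step 2: The true candidate survives.** Fix a round and any challenger $\phi$, and take $\theta=\theta_\star$. If $c_{\theta,h}>0$, then (1) shows that $p(\cdot\mid s_{h-1})$ supports every expert action. The conditional mean of the $h$th increment of $A_\theta$ under the learner is therefore

$$(2-S_{\theta,h-1})\,c_{\theta,h}\sum_{s'}Q_\star(s'\mid s_{h-1})f_\phi(s_{h-1},s').\tag{15}$$

On a completed demonstration, the corresponding conditional mean for $B_\theta$ is (15) multiplied by $\omega_{\theta,h-1}$.

Imputation by $\theta_\star$ uses exactly the learner's conditional action distribution given the two states. Thus, on prefixes with positive expert state probability, multiplying the completed-demonstration probability by $\omega_{\theta,h-1}$ gives the learner's probability. On a learner prefix with zero expert state probability, $\omega_{\theta,h-1}=\infty$. The candidate is then already suspended, so (15) vanishes. It follows that

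$$\widetilde{\mathbb E}_{\theta_\star}B_{\theta_\star}=\mathbb E^pA_{\theta_\star}.$$

Also, $\mathcal E_{\theta_\star\phi}$ is a disjoint union of prefix events on which the learner's probability is at least four times the expert's. Both quantities in (2) are consequently nonpositive, and $\theta_\star$ is never eliminated.

**Step 3: Consequences of passing the tests.** Consider the final round, and fix the challenger $\phi=\theta_\star$. Write $\mathcal E_\theta=\mathcal E_{\theta\theta_\star}$, and let $\mathbb E_w$ denote averaging over $\theta\sim w$. Let $\chi(s)$ be the quantity in Lemma 2 for $Q_\star(s)$ and $L^p(s)$.

For every $\theta$, an increment of $B_\theta$ is $f_h$ times a nonnegative function of the past. Given the past of a completed demonstration, the next state has law $Q_\star(s_{h-1})$. Lemma 2 thus gives $\widetilde{\mathbb E}_\theta B_\theta\ge0$. The definition of $\mathcal E_\theta$ gives $\mathbf L^p(\mathcal E_\theta)\le2\mathbf Q_\star(\mathcal E_\theta)$.

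For a candidate that passes the tests, both quantities in (2) are at most $2\gamma$. It follows that $\mathbb E^pA_\theta\ge-2\gamma$ and $\mathbf L^p(\mathcal E_\theta)\le2\gamma$. The other candidates have total weight at most $\gamma$, so

$$\mathbb E_w\mathbb E^pA_\theta\ge-9\gamma,\qquad\mathbb E_w\mathbf L^p(\mathcal E_\theta)\le3\gamma.\tag{16}$$

Define

$$I_h=\mathbf 1\{w(U_{h-1})\le1/(2K)\},\qquad X=\mathbb E^p\sum_hI_h\chi(s_{h-1}).$$

The indicators $I_h$ are predictable and nonincreasing, with $I_1=1$. By the equality in (1),

$$\mathbb E_wu_{\theta,h}=\mathbb E_wc_{\theta,h}=I_h/(2K).\tag{17}$$

Using Lemma 2 and $u_{\theta,h}^2\le u_{\theta,h}$, we obtain

$$\mathbb E_w\mathbb E^pS_\theta=-\frac X{4K},\qquad\mathbb E_w\mathbb E^pW_\theta\le\frac X{2K}.$$

Substitution into (14) and (16) gives $X/(4K)+\frac12\mathbb E_w\mathbb E^pS_\theta^2\le9\gamma$. Therefore

$$X\le36K\gamma,\qquad\mathbb E_w\mathbb E^pS_\theta^2\le18\gamma,\qquad\mathbb E_w\mathbb E^pW_\theta\le18\gamma.\tag{18}$$

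**Step 4: Few candidates are suspended.** We show that $\mathbb P^p(I_H=0)=O(K\gamma)$.

Write $B_\theta=\sum_hb_hf_h$, where $b_h$ is predictable and $0\le b_h\le12c_{\theta,h}$. Put $X_\theta=\mathbb E^p\sum_hc_{\theta,h}\chi(s_{h-1})$. By Lemma 2, the predictable part of $B_\theta$ has expected absolute value at most $6X_\theta$. Its martingale part has variance at most $144X_\theta$. Markov's and Chebyshev's inequalities give

$$\mathbb P^p(|B_\theta|>1)\le588X_\theta.$$

By (17) and (18), $\mathbb E_wX_\theta=X/(2K)\le18\gamma$. Combining this with (16) and (18), the random set

$$U'=\{\theta:\ |S_\theta|>1,\ \text{or }W_\theta>1,\ \text{or }|B_\theta|>1,\ \text{or }\mathcal E_\theta\text{ occurs}\}$$

satisfies $\mathbb E^pw(U')=O(\gamma)$.

Next, let $\mathcal G$ be the event that $\omega_{\theta_\star,h}>2$ at some step with $I_h=1$. Compare $\mathbb P^p$ with the following process. While $I_h=1$, it draws the next state from $Q_\star$ and imputes the action using $\theta_\star$. When $I_h=0$, it follows the learner.

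The one-step squared Hellinger distance between these processes is at most $I_h\chi(s_{h-1})/2$. By Lemma 1, the squared distance between their path laws is at most $18X$. While $I_h=1$, the process $Z_h$ of that lemma equals $\omega_{\theta_\star,h}^{-1/2}$. Since $1-2^{-1/2}>1/4$, inequality (3) gives $\mathbb P^p(\mathcal G)\le576X$.

Outside $\mathcal G$, every candidate suspended at a step with $I_h=1$ belongs to $U'$. Indeed, a sum that causes suspension stays fixed afterwards, and suspension through $\omega_{\theta,h}>4$ implies $\mathcal E_\theta$. Consequently,

$$\mathbb P^p(I_H=0)\le\mathbb P^p(\mathcal G)+\mathbb P^p\Big(w(U')>\frac1{2K}\Big)=O(K\gamma).$$

**Step 5: Conclusion.** Lemmas 1 and 2 now give

$$D^2(\mathbf L^p,\mathbf Q_\star)\le36\,\mathbb E^p\Big[1\wedge\frac12\sum_h\chi(s_{h-1})\Big]\le36\Big(\mathbb P^p(I_H=0)+\frac X2\Big)=O(K\gamma).$$

For a sufficiently small constant in $\gamma=c\,\varepsilon^2/K$, this is at most $\varepsilon^2$. ∎
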